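\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{One greedy rule for bin stretching with migration\\ on two hierarchical machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider makespan minimization on two hierarchical machines, where the first machine accepts
all jobs and the second accepts only some of them. Jobs arrive in a list, the optimal makespan is
known from the start, and a job of size $p$ allows the scheduler to move earlier jobs of total size
at most $M\cdot p$. Akaria and Epstein found the best competitive ratio of a deterministic
algorithm for every $M\geq 0$. Their upper bound uses five algorithms, one for each of five ranges
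of $M$.

We give a short and self-contained proof of their theorem. One rule is optimal for all $M$: after
every arrival, load the second machine as heavily as the migration budget and the target makespan
allow. Its analysis consists of an exchange argument and one induction. We also show that a
variant of the rule attains the same ratio in linear time for every fixed $M$.
\end{abstract}

\section{Introduction}

This paper deals with semi-online scheduling on two machines of equal speed, $m_1$ and $m_2$. Every
job $j$ has a size $p_j>0$ and a grade of service (GoS) $g_j\in\{1,2\}$. A job of GoS $1$ must run
on $m_1$, and a job of GoS $2$ may run on either machine. The jobs are revealed in a list, and each
must be placed before the next is seen. While placing job $j$, the algorithm may also move earlier
jobs of total size at most $M\cdot p_j$, where the constant $M\geq 0$ is the {\it migration
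factor}. The load of a machine is the sum of the sizes of its jobs, and the objective is to
minimize the makespan, which is the larger of the two final loads.

In the variant called {\it bin stretching}, the algorithm is told the optimal offline makespan
before the first job arrives. We scale this value to $1$, so the competitive ratio of an algorithm
is the supremum of its makespan over all inputs. All algorithms in this paper are deterministic.
Akaria and Epstein \cite{AE} proved that the best possible competitive ratio is $1+\mu$, where
\begin{equation}\label{mu}
\mu=\begin{cases}
\frac12 & \text{if } 0\leq M\leq\frac12,\\[2pt]
1-M & \text{if } \frac12\leq M\leq\frac34,\\[2pt]
\frac14 & \text{if } \frac34\leq M\leq\frac52,\\[2pt]
\frac{2}{2M+3} & \text{if } M\geq\frac52.
\end{cases}
\end{equation}
Our purpose is to give a simpler proof of this result, which appears below as
Theorem~\ref{main}.

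Bin stretching was introduced by Azar and Regev \cite{AR}, hierarchical machines by Bar-Noy et al.\
\cite{BFN}, and the migration factor by Sanders et al.\ \cite{SSS}. For two hierarchical machines
without migration, the tight online bound is $\frac53$ \cite{PCL,JHT}, and it drops to $\frac32$
when the total size is known \cite{PCL}. With migration but no advance information, the tight bound
is $\frac32$ for all $M\geq1$ \cite{AEonline}.

The only earlier proof of the bound $1+\mu$ that we know of is that of \cite{AE}, whose arXiv
version we follow. For $M<\frac12$ it invokes the algorithm of Park et al.\ \cite{PCL}. Four more
algorithms cover the ranges $[\frac12,\frac23)$, $[\frac23,\frac34)$, $[\frac34,\frac52)$ and
$[\frac52,\infty)$, and their analysis takes over twenty lemmas. Most of the work lies in the three
middle ranges, where the set to be migrated is built explicitly from the largest jobs of $m_2$, from
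sorted prefixes, and from their complements.

We avoid constructing this set. Our algorithm takes the best legal move, so its analysis only has
to exhibit a good one, and for that it may consult an optimal solution. The move we test is to copy
the optimal solution. If this is affordable, we are done. If it is not, then it turns out that
$m_2$ already holds so much that no move is needed. This observation replaces the three middle
algorithms and their analysis.

Several ingredients come from \cite{AE}: aiming at a load in $[1-\mu,1+\mu]$ on $m_2$, comparing
this load with that of a fixed optimal solution, and bounding the migrated size by $2-3\mu$ when
$M\geq\frac52$. Their algorithm for that range also chooses a subset of maximum size, with capacity
$1$ and without reference to the migration budget. Choosing the best of several permitted
rearrangements is an idea already used in \cite{SSS}. The lower bound inputs are those of
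\cite{AE}, where the one for $M<\frac12$ is adapted from \cite{PCL}. We only reorder one input and
merge the other two.

Section~\ref{prelim} fixes the notation. Section~\ref{alg} contains the algorithm and the entire
proof of the upper bound, and Section~\ref{lower} contains the lower bounds. In
Section~\ref{comments} we state the tight bound, and add a variant of the algorithm whose running
time is linear for fixed $M$. No result from the literature is used in the proofs.

\section{Preliminaries}\label{prelim}

The jobs are numbered $1,\ldots,n$ in order of arrival, and we write $J_j=(p_j,g_j)$. For a set $S$
of jobs, $p(S)$ is its total size. Throughout, $\mu$ is given by (\ref{mu}). A job is {\it small}
if its GoS is $2$ and its size is at most $2\mu$.

Fix an optimal solution of the complete input. Let $O$ be the set of jobs that it places on $m_2$,
and let $O_j=O\cap\{1,\ldots,j\}$. The jobs in $O$ have total size at most $1$, and so do the jobs
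outside $O$. In particular, $p_j\leq1$ for all $j$.

A schedule is determined by the set of jobs on $m_2$. We let $Y_j$ be this set for the algorithm
once job $j$ has been handled, with $Y_0=\emptyset$, and we write $y_j=p(Y_j)$. Passing from
$Y_{j-1}$ to a set $Y$ migrates exactly the jobs other than $j$ in the symmetric difference
$Y\triangle Y_{j-1}$. We call a set $Y\subseteq\{1,\ldots,j\}$ of jobs of GoS $2$ {\it admissible}
at time $j$ if
\[
p(Y)\leq 1+\mu \qquad\text{and}\qquad p\big((Y\triangle Y_{j-1})\setminus\{j\}\big)\leq M\cdot p_j .
\]

\section{An algorithm for all values of $\boldsymbol{M}$}\label{alg}

\noindent\textbf{Algorithm \textit{G}}

\begin{quote}
When job $j$ arrives, let $Y_j$ be an admissible set of maximum total size. Schedule the jobs of
$Y_j$ on $m_2$ and all other jobs on $m_1$.
\end{quote}

Ties are broken arbitrarily. The set $Y_{j-1}$ is always admissible at time $j$, so the algorithm
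is well-defined and $y_j\geq y_{j-1}$. The definition of admissibility takes care of the migration
factor and of the load of $m_2$. To bound the load of $m_1$, we show that $m_2$ receives enough.

\begin{lemma}\label{small}
If $y_j<1-\mu$, then $Y_j$ contains every small job among $1,\ldots,j$.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Suppose that a small job $k\leq j$ is
missing from $Y_j$. Since $y_{j-1}\leq y_j<1-\mu$, the induction hypothesis gives $k=j$ or
$k\in Y_{j-1}$. Adding $k$ to $Y_j$ therefore causes no additional migration, and the resulting
load is below $(1-\mu)+2\mu=1+\mu$. Thus $Y_j\cup\{k\}$ is admissible, contrary to the choice
of $Y_j$.
\end{proof}

\begin{lemma}\label{track}
For every $j$, we have $y_j\geq p(O_j)-\mu$.
\end{lemma}
\begin{proof}
We use induction again, and the case $j=0$ is trivial. Since $y_j\geq y_{j-1}$, the claim holds if
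$j\notin O$ (by the induction hypothesis) or if $y_{j-1}\geq1-\mu$ (as $p(O_j)\leq1$). So let
$j\in O$ and $y_{j-1}<1-\mu$. If $j$ is small, then $Y_{j-1}\cup\{j\}$ is admissible, so
$y_j\geq y_{j-1}+p_j$, and the claim follows from the induction hypothesis.

We may now assume that $p_j>2\mu$, and hence $p(O_{j-1})<1-2\mu$. If $O_j$ is admissible, then
$y_j\geq p(O_j)$ and we are done. Otherwise, as $p(O_j)\leq1$, it is the migration budget that is
violated:
\begin{equation}\label{far}
p(O_{j-1}\triangle Y_{j-1})>M\cdot p_j .
\end{equation}
This situation cannot arise for $M\leq\frac12$, where $p_j\leq1=2\mu$. It cannot arise for
$M\geq\frac52$ either, since there the left side of (\ref{far}) is at most
\[
p(O_{j-1})+y_{j-1}<2-3\mu=2\mu M<M\cdot p_j .
\]
Thus $\frac12<M<\frac52$, and $\mu=\max\{1-M,\frac14\}$. From $\mu\geq\frac14$ we get
$p(O_{j-1})<1-2\mu\leq2\mu$, so all jobs of $O_{j-1}$ are small, and Lemma~\ref{small} gives
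$O_{j-1}\subseteq Y_{j-1}$. Now (\ref{far}) reads $y_{j-1}-p(O_{j-1})>M\cdot p_j$. Using
$1-M\leq\mu$ and $p_j\leq1$, we obtain
\[
y_j\geq y_{j-1}>p(O_{j-1})+M\cdot p_j=p(O_j)-(1-M)\,p_j\geq p(O_j)-\mu ,
\]
as required.
\end{proof}

\begin{theorem}\label{upper}
For every $M\geq0$, Algorithm $G$ has migration factor at most $M$ and competitive ratio at most
$1+\mu$.
\end{theorem}
\begin{proof}
Only the load of $m_1$ remains to be checked. The total size of all jobs is at most $1+p(O)$, so by
Lemma~\ref{track} this load is at most $1+p(O)-y_n\leq1+\mu$.
\end{proof}

\section{Lower bounds on the competitive ratio}\label{lower}

In both proofs we fix an algorithm with migration factor $M$, and build the input in response to
its decisions.

\subsection{The case $\boldsymbol{M\geq\frac34}$}

\begin{theorem}\label{lowhigh}
If $M\geq\frac34$, no deterministic algorithm has a competitive ratio below $1+\mu$.
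\end{theorem}
\begin{proof}
Here $\mu=\min\{\frac14,\frac2{2M+3}\}$. Any $\gamma\in(0,\mu)$ thus satisfies
$2-3\gamma>1+\gamma$ and $2-3\gamma>2\gamma M$. The input begins with $J_1=(\gamma,1)$,
$J_2=(1-2\gamma,2)$ and $J_3=(1-\gamma,2)$. We force a makespan of at least $1+\gamma$. Since
$p_2+p_3=2-3\gamma$, this is achieved in particular if $J_2$ and $J_3$ end on the same machine.
Consider the schedule after $J_3$ has been handled.

If $J_2$ is on $m_1$ and $J_3$ is on $m_2$, both loads are $1-\gamma$, and the last job is
$J_4=(2\gamma,2)$. Its budget $2\gamma M$ is too small to move both $J_2$ and $J_3$. Moving one of
them puts them on the same machine, and moving neither gives the machine of $J_4$ a load of
$1+\gamma$. The optimal makespan is $1$, since the total size is $2$, and $J_2,J_4$ fill $m_2$
exactly.

Otherwise, $J_3$ is on $m_1$ or shares a machine with $J_2$. The input ends with $N$ jobs
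$(\frac{\gamma}{N},1)$, for an integer $N>M$. The budget of each is below $\gamma$, so $J_2$ and
$J_3$ stay where they are. Either they share a machine, or $m_1$ has a load of
$2\gamma+(1-\gamma)=1+\gamma$. The optimal makespan is again $1$: it is attained with $J_3$ alone on
$m_2$, and every schedule either has both $J_2$ and $J_3$ on $m_2$, or has a load of at least
$2\gamma+(1-2\gamma)$ on $m_1$.

The bound follows as $\gamma$ tends to $\mu$.
\end{proof}

\subsection{The case $\boldsymbol{0\leq M<\frac34}$}

\begin{theorem}\label{lowlow}
If $0\leq M<\frac34$, no deterministic algorithm has a competitive ratio below $1+\mu$.
\end{theorem}
\begin{proof}
Here $1-\mu=\max\{M,\frac12\}$. Let $1-\mu<a<1$. No job is larger than $1$ and $a>M$, so a job of
size at least $a$ can never be migrated. The first job is $(a,2)$. If it is placed on $m_1$, the
input ends with $(1,1)$, and the makespan is $1+a$. If it is placed on $m_2$, the input ends with
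$(1,2)$ and $(1-a,1)$. The job of size $1$ then shares a machine with one of the other two jobs,
and the makespan is at least $\min\{1+a,2-a\}$.

In both inputs the optimal makespan is $1$, with the job of size $1$ alone on a machine. Since
$a>\frac12$, the makespan of the algorithm is at least $2-a$, which tends to $1+\mu$ as $a$ tends
to $1-\mu$.
\end{proof}

\section{The tight bound and comments}\label{comments}

Theorems~\ref{upper}, \ref{lowhigh} and~\ref{lowlow} together prove the result of Akaria and
Epstein.

\begin{theorem}\label{main}
For bin stretching on two hierarchical machines with migration factor $M\geq0$, the best
competitive ratio of a deterministic algorithm is $\frac32$ for $M<\frac12$, it is $2-M$ for
$\frac12\leq M<\frac34$, it is $\frac54$ for $\frac34\leq M<\frac52$, and it is
$\frac{2M+5}{2M+3}$ for $M\geq\frac52$. Algorithm $G$ attains this ratio for every $M$.
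\end{theorem}

Running the algorithm with $M=0$ or with $M=\frac34$ shows, as in \cite{AE}, that the ratio
$\frac32$ needs no migration, and that a migration factor of $\frac34$ is enough for the ratio
$\frac54$.

\subsection{A faster variant}

Theorem~\ref{main} does not concern running time, and Algorithm $G$ solves a problem of subset sum
type at every step. The algorithms of \cite{AE} are polynomial for $M<\frac52$, while the one that
attains the tight ratio for $M\geq\frac52$ is exponential. We show that our simplification costs
nothing in this respect. The method is the standard one from approximation schemes (see for example
\cite{Sahni}): enumerate the larger jobs, and treat the rest greedily. A job of GoS $2$ is called
{\it tiny} if its size is at most $\mu$.

\medskip
\noindent\textbf{Algorithm \textit{F}}

\noindent When job $j$ arrives, perform the first step that applies.
\begin{enumerate}
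\item If $g_j=1$ or $y_{j-1}\geq1-\mu$, let $Y_j=Y_{j-1}$.
\item If $j$ is small, let $Y_j=Y_{j-1}\cup\{j\}$.
\item Let $T$ be the set of tiny jobs seen so far. For every set $L\subseteq\{1,\ldots,j\}$ of jobs
of GoS $2$ that are not tiny, form a {\it candidate} $C(L)$ as follows. Start with $L\cup T$, and
delete tiny jobs one at a time until the total size is at most $1+\mu$ or no tiny job is left. Let
$Y_j$ be an admissible candidate of maximum total size.
\end{enumerate}

\begin{proposition}
For every $M\geq0$, Algorithm $F$ has migration factor at most $M$ and competitive ratio $1+\mu$,
and it never migrates when a job of GoS $1$ arrives. On $n$ jobs it performs
$O(\mu^{-1}4^{1/\mu}\,n)$ arithmetic operations in total, which is linear for fixed $M$.
\end{proposition}
\begin{proof}
We first show by induction that $Y_j$ is well-defined and admissible, that $y_j\geq y_{j-1}$, and
that Lemma~\ref{small} holds. This is immediate for steps 1 and 2. In step 3 we have
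$T\subseteq Y_{j-1}$ by induction. Every admissible set containing $T$ is a candidate, so
$Y_{j-1}$ is one, and $y_j\geq y_{j-1}$. A candidate from which a job was deleted has total size
above $1$. Hence, if $y_j<1-\mu$, then $T\subseteq Y_j$. The set $Y_j\cup\{k\}$ in the proof of
Lemma~\ref{small} is then a candidate, and that proof applies.

The proof of Lemma~\ref{track} uses two further properties, both for $j\in O$ with
$y_{j-1}<1-\mu$. The first is that $y_j\geq y_{j-1}+p_j$ if $j$ is small, which holds by step 2.
The second is that $y_j\geq p(O_j)$ if $j$ is not small and $O_j$ is admissible. To see this, let
$C=C(O_j\setminus T)$. We have $p(C)\leq1+\mu$ because $p(O_j\setminus T)\leq1$, and
$p(C)\geq p(O_j)$ because either $C\supseteq O_j$ or $p(C)>1$. The sets $C$ and $O_j$ agree outside
$T$, so $p(T\setminus C)\leq p(T\setminus O_j)$. As $T\subseteq Y_{j-1}$, passing to $C$ migrates
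no more than passing to $O_j$. Thus $C$ is admissible, and $y_j\geq p(C)\geq p(O_j)$. The
competitive ratio now follows as in Theorem~\ref{upper}.

Steps 1 and 2 migrate nothing and take constant time. Since the total size is at most $2$, step 3
is performed fewer than $1/\mu$ times, and fewer than $2/\mu$ jobs have size above $\mu$. Each
execution of step 3 thus examines at most $4^{1/\mu}$ candidates, at a cost of $O(n)$ operations
per candidate.
\end{proof}

\end{document}
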